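# The Price of Adaptive Step Sizes in Variance Reduced Sequential Quadratic Programming: Three Batch Size Regimes and a Threshold at $3+2\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large a mini-batch the variance reduced SQP method of Berahas, Shi, Yi and Zhou needs in order to keep the $\mathcal O(N^{2/3}\epsilon^{-2})$ complexity of SVRG when it uses its adaptive step size. The answer depends on the condition number $\kappa$ of the reduced Hessian approximation. One sample suffices if $\kappa=1$. Order $N^{1/3}$ samples are necessary and sufficient if $1<\kappa<3+2\sqrt2$, and order $N^{2/3}$ samples are necessary and sufficient if $\kappa>3+2\sqrt2$. The upper bounds hold for nonlinear constraints, from the first iteration, and without conditioning on the merit parameter. The lower bounds hold for every fixed reduced Hessian approximation and every tuning of the method.

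## 1 Introduction

We study the equality constrained finite-sum problem
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$
in which the $f_i$ and $c:\mathbb R^n\to\mathbb R^m$, with $m<n$, are smooth and possibly nonconvex.

The stochastic sequential quadratic programming (SQP) method of [3] computes its step size and its search direction from the same mini-batch. The direction is unbiased, but the step is not. Two remedies are in use. The first confines the step size to a short interval [3, 6, 13]; in [3] its length is $\mathcal O(\beta^2)$, where $\beta$ is the step size parameter. The second lets the step size vary by a constant factor and makes the variance small [2, 4, 17].

The SVR-SQP method of Berahas, Shi, Yi and Zhou [4] takes the second route, using SVRG gradients [11]. With constant step sizes, its analysis parallels that of nonconvex SVRG, which needs $\mathcal O(N^{2/3}\epsilon^{-2})$ component gradients even with batch size one [15]. For the adaptive variant, which the experiments in [4] favor, the conditions of [4, Theorem 4.19] force $\beta S=\mathcal O(1)$, where $S$ is the inner loop length. The resulting guarantee is no better than the $\mathcal O(N\epsilon^{-2})$ of deterministic SQP. Moreover, both results are conditional on the merit parameter having settled at a sufficiently small value.

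This leads to our question: *for which batch sizes does variance reduction accelerate the adaptive method?*

### 1.1 Contributions

Let $b$ be the batch size, let $\kappa$ bound the condition number of the reduced Hessian approximations, and define
$$\kappa_*:=3+2\sqrt2,\qquad \omega:=\begin{cases}\infty&\text{if }\kappa=1,\\ b&\text{if }1<\kappa<\kappa_*,\\ \sqrt b&\text{if }\kappa\ge\kappa_*.\end{cases}\tag{1.2}$$

- **Upper bounds.** Adaptive SVR-SQP needs $\mathcal O((N^{2/3}+b+N/\omega)\epsilon^{-2})$ component gradients (Corollary 4.7). The count covers the entire run, and no cap on the step size is needed.
- **Lower bounds.** For $\kappa\neq\kappa_*$, no tuning removes the terms $b+N/\omega$ (Theorem 4.13). If $\kappa>1$, skewed noise can tie the iterates to the reference point. If $\kappa>\kappa_*$, symmetric noise can make them climb a convex objective forever.
- **Safeguards.** Without variance reduction, the unprojected step size has a worst-case error floor of order $\omega^{-2}$ (Theorem 4.14). In particular, no safeguard is needed when $\kappa=1$.

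**Table 1.** Summary of results, up to constants. Costs are in units of $\epsilon^{-2}$ component gradients.

| Regime | Upper bound | Lower bound | Least $b$ for cost $N^{2/3}$ | Floor without variance reduction |
|---|---|---|---|---|
| $\kappa=1$ | $N^{2/3}+b$ | $b$ | $1$ | $0$ |
| $1<\kappa<\kappa_*$ | $N^{2/3}+b+N/b$ | $b+N/b$ | $N^{1/3}$ | $b^{-2}$ |
| $\kappa>\kappa_*$ | $b+N/\sqrt b$ | $b+N/\sqrt b$ | $N^{2/3}$ | $b^{-1}$ |

Our lower bounds concern this method and are not oracle lower bounds. Recursive gradient estimators attain $\mathcal O(N+\sqrt N\epsilon^{-2})$ without constraints [9], and they have been used for constrained problems [7, 18].

Several ingredients have precedents. The upper bound for $\kappa\ge\kappa_*$ treats the bias as arbitrary, much as in the analysis of proximal SVRG [16]. That odd monotone nonlinearities tolerate symmetric noise is a classical idea [14, 10], and [1] observes that batching makes noise more nearly symmetric. The constant $\kappa_*$ also appears in Zhao's convexity criterion for the Kantorovich function [19]. We know of no earlier result that identifies the three regimes.

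### 1.2 Organization

Section 2 gives the assumptions and Section 3 recalls the method. Section 4 contains the analysis, and Section 5 lists what remains open.

### 1.3 Notation

Unmarked norms are Euclidean or spectral. Inner iteration $s\in\{0,\dots,S-1\}$ of outer iteration $k$ has index $t=kS+s$. We write $g_t=\nabla f(x_t)$, $c_t=c(x_t)$, $J_t=\nabla c(x_t)^T$ and $z_t=x_t-x_{kS}$. Expectation given the mini-batches drawn before iteration $t$ is denoted by $\mathbb E_t$.

The letter $C$ denotes a positive constant that may change from line to line. It depends only on the constants in the assumptions, on $f(x_0)-f_{\inf}$, and on the merit parameter inputs $(\bar\tau_{-1},\sigma,\epsilon_\tau)$. It never depends on $n,m,N,b,\beta,S,\alpha_u$ or the number of iterations.

## 2 Assumptions and Algorithm Preliminaries

**Assumption 2.1.** The iterates of every run lie in an open convex set on which the following hold.

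- Each $\nabla f_i$ is $L$-Lipschitz, $f\ge f_{\inf}$, and $\|\nabla f\|\le\kappa_g$.
- The constraint gradients are Lipschitz, with constants that sum to at most $\Gamma\geq0$.
- $\|c\|_1\le\kappa_c$, and the singular values of the Jacobian are at least $\kappa_\sigma>0$.

**Assumption 2.2.** Each mini-batch consists of $b\le N$ indices $i_1,\dots,i_b$, drawn independently and uniformly from $\{1,\dots,N\}$.

The SVRG gradient is
$$\bar g_t=\nabla f(x_{kS})+\frac1b\sum_{j=1}^b\big(\nabla f_{i_j}(x_t)-\nabla f_{i_j}(x_{kS})\big),\tag{2.1}$$
so $K$ outer iterations cost $K(N+2bS)$ component gradients.

Let the columns of $Z_t$ be an orthonormal basis of the null space of $J_t$, and put $p_t=Z_t^Tg_t$ and $\bar p_t=Z_t^T\bar g_t$. Then $\|p_t\|=\min_y\|g_t+J_t^Ty\|$. As in [4], stationarity is measured by $\|p_t\|^2+\|c_t\|_1$.

## 3 Adaptive Variance Reduced Sequential Quadratic Programming

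We recall [4, Algorithm 1, Option II]. Its inputs are $x_0$, $S$, $\bar\tau_{-1}>0$, $\sigma,\epsilon_\tau\in(0,1)$, $\beta\in(0,1]$ and a cap $\alpha_u$. Iteration $t$ has three steps.

1. Solve $H_t\bar d_t+J_t^T\bar y_t=-\bar g_t$, $J_t\bar d_t=-c_t$. If $\bar d_t=0$, keep the iterate and the merit parameter.
2. Let $q_t=\bar g_t^T\bar d_t+\max\{\bar d_t^TH_t\bar d_t,0\}$. Set $\bar\tau_t=\bar\tau_{t-1}$ if $\bar\tau_{t-1}q_t\le(1-\sigma)\|c_t\|_1$. Otherwise set $\bar\tau_t=(1-\epsilon_\tau)(1-\sigma)\|c_t\|_1/q_t$.
3. With $\Delta l_t=-\bar\tau_t\bar g_t^T\bar d_t+\|c_t\|_1$, compute
$$\hat\alpha_t=\beta\min\Big\{\frac{\Delta l_t}{(\bar\tau_tL+\Gamma)\|\bar d_t\|^2},\alpha_u\Big\},\qquad\tilde\alpha_t=\hat\alpha_t-\frac{4\|c_t\|_1}{(\bar\tau_tL+\Gamma)\|\bar d_t\|^2}.$$
Let $\bar\alpha_t$ be the median of $\tilde\alpha_t,1,\hat\alpha_t$, and set $x_{t+1}=x_t+\bar\alpha_t\bar d_t$.

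**Assumption 3.1.** The symmetric matrix $H_t$ is determined by the earlier mini-batches, and $\|H_t\|\le\kappa_H$. The reduced matrix $B_t=Z_t^TH_tZ_t$ satisfies $B_t\succeq\zeta I\succ0$ and has condition number at most $\kappa$. The cap satisfies $\alpha_u\in[\kappa_H/L,\infty]$.

**Assumption 3.2.** In every run, $\|\bar y_t\|_\infty\le\kappa_y$ for all $t$.

**Remark 3.3.** The condition on $\alpha_u$ says that the cap is inactive at feasible points; the experiments in [4] use $\alpha_u=10^6$. Assumption 3.2 follows from bounded component gradients [4, Assumption 4.5], since these bound $\bar g_t$, $\bar d_t$ and hence $\bar y_t$.

For $B\succ0$, define the *step map*
$$\Psi_B(p)=\frac{p^TB^{-1}p}{\|B^{-1}p\|^2}\,B^{-1}p,\qquad\Psi_B(0)=0.$$
At a feasible point, the step of the method is $-\eta_tZ_t\Psi_{B_t}(\bar p_t)$, where
$$\eta_t:=\beta\bar\tau_t/(\bar\tau_tL+\Gamma).$$
The vector $\Psi_B(p)$ is the orthogonal projection of $p$ onto the line through $B^{-1}p$, so $\|\Psi_B(p)\|\le\|p\|$. The map is odd, homogeneous of degree one, and unchanged when $B$ is rescaled. It is the identity when $B$ is a multiple of $I$.

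## 4 Convergence Analysis

We first study the step map (Section 4.1) and show that it also governs infeasible iterations (Section 4.2). The upper and lower bounds follow in Sections 4.3 and 4.4, and Section 4.5 treats plain stochastic gradients. All four assumptions are in force throughout.

### 4.1 General results

In this subsection $\Psi=\Psi_B$, and $B$ is scaled so that $I\preceq B\preceq\kappa I$. The first lemma shows where $\kappa_*$ comes from.

**Lemma 4.1.** (a) $\Psi$ is $3\kappa$-Lipschitz, and $p^T\Psi(p)\ge\|p\|^2/\kappa$.

(b) If $\kappa<\kappa_*$, then $(p-q)^T(\Psi(p)-\Psi(q))\ge\mu\|p-q\|^2$, where $\mu=\frac1\kappa\big(1-\frac{\kappa-1}{2\sqrt\kappa}\big)>0$.

*Proof.* We have $\Psi(Bx)=(x^TBx/\|x\|^2)x$, which gives the second claim in (a). Away from the origin, the derivative $\Psi'$ is continuous, even and homogeneous of degree zero. For a unit vector $u$, with $R=u^TBu$ and $h=Be$,
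$$\Psi'(Bu)h=Re+2\big[(Bu-Ru)^Te\big]u.\tag{4.1}$$
This has norm at most $3\kappa\|e\|\le3\kappa\|h\|$, which proves (a).

For (b), use the inner product $\langle x,y\rangle_B=x^TBy$ and let $a=u-RB^{-1}u$. Then
$$h^T\Psi'(Bu)h=R\|e\|_B^2+2\langle u,e\rangle_B\langle a,e\rangle_B.$$
Here $\langle u,a\rangle_B=0$ and $\|u\|_B^2=R$. The Kantorovich inequality $R\,u^TB^{-1}u\le(\kappa+1)^2/(4\kappa)$ gives
$$\|a\|_B^2=R(R\,u^TB^{-1}u-1)\le R(\kappa-1)^2/(4\kappa).$$
By orthogonality, $2|\langle u,e\rangle_B\langle a,e\rangle_B|\le\|u\|_B\|a\|_B\|e\|_B^2$. Since $R\geq1$ and $\|e\|_B^2\ge\|h\|^2/\kappa$, we get $h^T\Psi'(Bu)h\ge\mu\|h\|^2$. Integrate along the segment from $q$ to $p$. ∎

The Lipschitz property bounds the mean of $\Psi$ at a sum of $b$ independent, centered, bounded vectors by $\mathcal O(\sqrt b)$. The next lemma improves this to $\mathcal O(1)$, in any dimension and for any covariance. Its proof combines Lindeberg's replacement method with Esseen's argument for concentration functions [8].

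**Lemma 4.2.** Let $\xi_1,\dots,\xi_b$ be independent copies of a random vector $\xi$ with $\mathbb E\xi=0$ and $\|\xi\|\le r$. Then $\|\mathbb E\Psi(\sum_j\xi_j)\|\le C\kappa r$, with an absolute constant $C$.

*Proof.* All constants in this proof are absolute. Replacing $\xi$ by $B^{-1}\xi$, it suffices to bound $\mathbb E[v^T\Psi(BX)]$ for $X=\sum_j\xi_j$ and a unit vector $v$. Put
$$F(x)=\kappa^{-1}(v^Tx)(x^TBx)e^{-\|x\|^2/2}.$$
This function is odd. Its directional derivatives of orders $0$ to $3$ along unit vectors are bounded by $Ce^{-\|x\|^2/4}$. Also,
$$v^T\Psi(Bx)=\kappa\int_0^\infty F(ax)\,a^{-2}\,da.$$
Let $\varsigma^2=b\,\mathbb E\|\xi\|^2$, which we may take to be positive. We claim that
$$|\mathbb EF(X)|\le Cr\min\{\varsigma^2,\varsigma^{-1/4}\}\qquad\text{whenever }r\le1.\tag{4.2}$$
Given the claim, apply it to $aX$ for $a\le1/r$ and use $|F|\le C$ for $a>1/r$. The lemma then follows from
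$$\int_0^\infty|\mathbb EF(aX)|\frac{da}{a^2}\le Cr\int_0^\infty\min\{(a\varsigma)^2,(a\varsigma)^{-1/4}\}\frac{da}a+Cr\le Cr.$$

*Replacement.* Let $\Sigma=\mathbb E\xi\xi^T$, and let $G$ be a standard Gaussian vector independent of the $\xi_j$. For $0\le j<b$, define
$$W_j=(j\Sigma)^{1/2}G+\xi_{j+2}+\dots+\xi_b,\qquad F_j(x)=\mathbb EF(x+W_j),$$
$$q_j=\sup_x\mathbb Ee^{-\|x+W_j\|^2/2},\qquad A_j=(I+j\Sigma)^{-1},\qquad a_j=\operatorname{tr}(A_j\Sigma)\le r^2.$$
Since $F$ is odd, its mean under a centered Gaussian law is zero. Hence, with $\gamma\sim\mathcal N(0,\Sigma)$,
$$\mathbb EF(X)=\sum_{j<b}\big(\mathbb EF_j(\xi)-\mathbb EF_j(\gamma)\big).$$

Split any vector $u$ as $u'+(j\Sigma)^{1/2}u''$, where $u'=A_ju$ and $u''=(j\Sigma)^{1/2}A_ju$. Then $\|u'\|^2+\|u''\|^2=u^TA_ju$, and shifting $G$ gives
$$F_j(x+\lambda u)=\mathbb E\big[F(x+\lambda u'+W_j)\,e^{\lambda G^Tu''-\lambda^2\|u''\|^2/2}\big].$$
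Differentiate three times at $\lambda=0$ and apply Cauchy–Schwarz to each term. This shows that the third derivative of $F_j$ along $u$ is everywhere bounded by $C(u^TA_ju)^{3/2}q_j^{1/2}$.

Both $\mathbb E(\xi^TA_j\xi)^{3/2}$ and $\mathbb E(\gamma^TA_j\gamma)^{3/2}$ are at most $3ra_j$. The first two moments of $\xi$ and $\gamma$ agree, so Taylor's theorem yields
$$|\mathbb EF(X)|\le Cr\sum_{j<b}a_jq_j^{1/2}.\tag{4.3}$$
Since $q_j\le1$ and $\sum_ja_j\le\varsigma^2$, this proves (4.2) for $\varsigma\le1$.

*Anti-concentration.* Now let $\varsigma>1$, so that $b\ge2$. Let $\varphi$ be the characteristic function of $\xi$. The identity $e^{-\|x\|^2/2}=\mathbb Ee^{\mathrm iG^Tx}$ gives
$$q_j\le\mathbb E\big[e^{-jG^T\Sigma G/2}|\varphi(G)|^{b-1-j}\big]\le D_j:=\det(I+j\Sigma)^{-1/2}.$$
Put $\tilde\xi=\xi_1-\xi_2$ and
$$\psi(\theta)=1-|\varphi(\theta)|^2=\mathbb E(1-\cos\theta^T\tilde\xi)\le\theta^T\Sigma\theta.$$
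The first bound on $q_j$ then also gives $q_j\le\mathbb Ee^{-b\psi(G)/4}$.

Let $\nu$ be the law of $\tilde\xi$, reweighted by $\|\tilde\xi\|^2$ and normalized. Then
$$\frac b4\psi(G)=\frac{\varsigma^2}2\int\frac{1-\cos G^Tu}{\|u\|^2}\,d\nu(u).$$
Use Jensen's inequality and $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$. With $G_1$ standard normal, we obtain
$$q_j\le\sup_{0<\rho\le2}\mathbb E\exp\Big(-\frac{\varsigma^2}{\pi^2}\operatorname{dist}\big(G_1,\tfrac{2\pi}\rho\mathbb Z\big)^2\Big)\le\frac C\varsigma.$$
The last step holds because the lattice cells have length at least $\pi$, so the maxima of the normal density over the cells have a bounded sum.

Combining the two bounds gives $q_j^{1/2}\le C\varsigma^{-1/4}D_j^{1/4}$. Finally,
$$D_{j+1}/D_j=\det(I+A_j\Sigma)^{-1/2}\le(1+a_j)^{-1/2}.$$
As $a_j\le1$, this implies $a_jD_j^{1/4}\le16(D_j^{1/4}-D_{j+1}^{1/4})$. The resulting bound on (4.3) telescopes, which proves (4.2). ∎

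Together, the two lemmas control the mean step in all three regimes.

**Lemma 4.3.** Let $\bar p=p+\bar\xi$, where $\bar\xi=\frac1b\sum_j\xi_j$ and the $\xi_j$ are as in Lemma 4.2. Then
$$p^T\mathbb E\Psi(\bar p)\ge\|p\|^2/C-C\|p\|r/\omega,\qquad\|\mathbb E\Psi(\bar p)\|\le C(\|p\|+r/\omega).$$

*Proof.* If $\kappa=1$, then $\mathbb E\Psi(\bar p)=p$. If $\kappa\ge\kappa_*$, use Lemma 4.1(a), which gives $\|\mathbb E\Psi(\bar p)-\Psi(p)\|\le3\kappa r/\sqrt b$. In the remaining case, write
$$\Psi(\bar p)=[\Psi(p+\bar\xi)-\Psi(\bar\xi)]+\Psi(\bar\xi).$$
By Lemma 4.1, the bracket has norm at most $3\kappa\|p\|$, and its inner product with $p$ is at least $\mu\|p\|^2$. By Lemma 4.2 and homogeneity, $\|\mathbb E\Psi(\bar\xi)\|\le Cr/b$. ∎

### 4.2 Merit parameter and step size behavior

We drop the index $t$ where possible. With $J^+=J^T(JJ^T)^{-1}$, the search direction is $\bar d=\bar u+v$, where
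$$\bar u=-ZB^{-1}\bar p,\qquad v=-(I-ZB^{-1}Z^TH)J^+c.$$
Since $Z^THv=0$, the linear system and the assumptions give
$$\|v\|^2\le C\|c\|_1,\qquad\bar d^TH\bar d=\bar u^TH\bar u+v^THv,\qquad\bar g^T\bar d=c^T\bar y-\bar d^TH\bar d.\tag{4.4}$$

The next facts are standard; compare [3]. They are all that we need from the merit parameter, which need not ever become sufficiently small.

**Lemma 4.4.** In every run, $\bar\tau_t\ge1/C$ and $\|\bar d_t\|^2\le C\Delta l_t$. Moreover, $\beta/C\le\eta_t\le\beta/L$ and $\sum_{t\ge0}(\eta_{t-1}-\eta_t)^2\le\beta^2/L^2$.

*Proof.* By (4.4), $q_t=c^T\bar y+\max\{0,-\bar d^TH\bar d\}\le C\|c\|_1$, so $\bar\tau_t\ge1/C$. The update also ensures that
$$\Delta l\ge\bar\tau\max\{\bar d^TH\bar d,0\}+\sigma\|c\|_1.$$
Together with $\zeta\|\bar u\|^2\le\bar d^TH\bar d+\kappa_H\|v\|^2$, this gives $\|\bar d\|^2\le C\Delta l$. The remaining claims follow because $\bar\tau_t$, and hence $\eta_t$, is nonincreasing. ∎

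At an infeasible point, the step size also reacts to $\|c_t\|_1/\|\bar d_t\|^2$. The next lemma charges this effect to the progress toward feasibility.

**Lemma 4.5.** Suppose $\beta\kappa_H\le L$ and $\beta(1+\bar\tau_{-1}\kappa_y)\le4$. Then $\beta/C\le\bar\alpha_t\le1$, and
$$x_{t+1}-x_t=-\eta_tZ_t\Psi_{B_t}(\bar p_t)+e_t,\qquad\|e_t\|^2\le C\beta\bar\alpha_t\|c_t\|_1.$$

*Proof.* If $\bar d=0$, then $c=0$ and $\bar p=0$, and we take $\bar\alpha=\beta$ by convention. Otherwise, (4.4) gives $\Delta l=\bar\tau(\bar d^TH\bar d+\chi)$, where $\chi=\|c\|_1/\bar\tau-c^T\bar y$ satisfies $|\chi|\le C\|c\|_1$.

The conditions on $\beta$ give $\beta\bar\tau\chi\le4\|c\|_1$, and so $\tilde\alpha\le\beta\kappa_H/L\le1$. Therefore
$$\bar\alpha=\min\{\alpha^*,\beta\alpha_u,1\},\qquad\alpha^*:=\eta(\bar d^TH\bar d+\chi)/\|\bar d\|^2,$$
and Lemma 4.4 gives $\bar\alpha\ge\beta/C$.

Let $R=\bar u^TH\bar u/\|\bar u\|^2$, with $R=\zeta$ if $\bar u=0$. Then $R\bar u=-Z\Psi_B(\bar p)$. Put $\delta=\bar\alpha-\eta R$, so that $e=\delta\bar d+\eta Rv$ and $|\delta|\le C\bar\alpha$. Since $\eta R\le\min\{\beta\alpha_u,1\}$, we have $|\delta|\le|\alpha^*-\eta R|$. Hence
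$$|\delta|\,\|\bar d\|^2\le\eta\big(|v^T(H-RI)(2\bar d-v)|+|\chi|\big)\le C\beta(\|v\|\|\bar d\|+\|c\|_1).\tag{4.5}$$
Multiplying by $|\delta|$ and using Young's inequality gives
$$\delta^2\|\bar d\|^2\le C\beta^2\|v\|^2+C\beta|\delta|\|c\|_1\le C\beta\bar\alpha\|c\|_1.$$
The term $\|\eta Rv\|^2$ obeys the same bound. ∎

### 4.3 Upper bounds

We can now state the main convergence result.

**Theorem 4.6.** There is a constant $\mu_0\in(0,1]$, depending on the same quantities as $C$, such that if
$$\beta\le\mu_0\qquad\text{and}\qquad(\beta S)^2\Big(\frac\beta b+\frac1{\omega^2}\Big)\le\mu_0,\tag{4.6}$$
then
$$\sum_{t=0}^\infty\mathbb E\big[\|p_t\|^2+\|c_t\|_1\big]\le C/\beta.$$
In particular, $p_t\to0$ and $c_t\to0$ almost surely.

*Proof.* Put $T=\beta S$ and $\Psi_t=\Psi_{B_t}(\bar p_t)$. Fix $K$, let sums run over $t<KS$, and define the finite quantities
$$P=\beta\sum\mathbb E\|p_t\|^2,\quad A=\sum\mathbb E[\bar\alpha_t\|c_t\|_1],\quad D=\beta\sum\mathbb E\|z_t\|^2,\quad V=\beta^2\sum\mathbb E\|\bar p_t\|^2.$$
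By (2.1), Lemma 4.3 applies conditionally to $\bar p_t$ with $r=2L\|z_t\|$. Independence of the samples and Lemma 4.5 give
$$V\le\beta P+C\beta D/b,\qquad\sum\mathbb E\|x_{t+1}-x_t\|^2\le C(V+\beta A).\tag{4.7}$$

*Feasibility.* Since $\bar\alpha_t\le1$,
$$\|c_{t+1}\|_1\le(1-\bar\alpha_t)\|c_t\|_1+\tfrac\Gamma2\|x_{t+1}-x_t\|^2.$$
Summing and using (4.7), we get $A\le C(1+V)$ when $\mu_0$ is small.

*Objective.* We have $I=Z_tZ_t^T+J_t^+J_t$ and $J_t(x_{t+1}-x_t)=-\bar\alpha_tc_t$. Lemma 4.5 therefore gives
$$g_t^T(x_{t+1}-x_t)\le-\eta_{t-1}p_t^T\Psi_t+\kappa_g(\eta_{t-1}-\eta_t)\|\bar p_t\|+\|p_t\|\|e_t\|+C\bar\alpha_t\|c_t\|_1.$$
Replacing $\eta_t$ by $\eta_{t-1}$ is a device from the analysis of adaptive gradient methods [5]. It allows us to apply Lemma 4.3 to the first term.

By Lemmas 4.3–4.5 and Cauchy–Schwarz, the expected sums of the four terms are at most
$$-P/C+C\sqrt{PD}/\omega,\qquad C\sqrt V,\qquad C\sqrt{PA},\qquad CA.$$
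Combine these with the descent lemma, $f\ge f_{\inf}$, the bound on $A$ and Young's inequality. This gives $P+A\le C(1+V+D/\omega^2)$. By (4.7), for small $\mu_0$,
$$P+A\le C+C\big(\beta/b+\omega^{-2}\big)D.\tag{4.8}$$

*Distance to the reference point.* Each step equals
$$-\eta_{t-1}Z_t\mathbb E_t\Psi_t-\eta_{t-1}Z_t(\Psi_t-\mathbb E_t\Psi_t)+(\eta_{t-1}-\eta_t)Z_t\Psi_t+e_t.$$
Sum this within an outer iteration. The second terms are martingale differences. For the others, use Cauchy–Schwarz and Lemmas 4.3–4.5. For every $s<S$ we obtain
$$\mathbb E\|z_{kS+s}\|^2\le C\sum_{t=kS}^{kS+S-1}\mathbb E\Big[S\beta^2\Big(\|p_t\|^2+\frac{\|z_t\|^2}{\omega^2}\Big)+\beta^2\|\bar p_t\|^2+S\beta\bar\alpha_t\|c_t\|_1\Big].$$
Summing over $s$ and $k$, and using (4.7) and $\beta\le T$, gives
$$D\le CT^2(P+A)+C\big(T^2/\omega^2+T\beta/b\big)D.$$
By (4.6) and $2T\le1+T^2$, the last parenthesis is at most $2\mu_0$. Thus $D\le CT^2(P+A)$ for small $\mu_0$.

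Substituting in (4.8) yields $P+A\le C+C\mu_0(P+A)$, and so $P+A\le C$. Now use $\bar\alpha_t\ge\beta/C$ and let $K\to\infty$. ∎

**Corollary 4.7.** For $\epsilon^2\le1/N$, there is a choice of $(\beta,S,K)$ for which
$$\frac1{KS}\sum_{t<KS}\mathbb E\big[\|p_t\|^2+\|c_t\|_1\big]\le\epsilon^2\quad\text{and}\quad K(N+2bS)\le C\Big(N^{2/3}+b+\frac N\omega\Big)\epsilon^{-2}.$$

*Proof.* Take
$$T_0=\min\{\omega,N^{1/3}\},\qquad\beta=\tfrac{\mu_0}8\min\{1,b/T_0^2\},\qquad S=\lceil T_0\max\{1,T_0^2/b\}\rceil.$$
Then $\mu_0T_0/8\le\beta S\le\mu_0T_0/4$, and (4.6) holds. Some $K\le C/(T_0\epsilon^2)$ therefore suffices. The cost is at most $C(N/T_0+b+T_0^2)\epsilon^{-2}$. ∎

**Remark 4.8.** If $\zeta$ is known, a small change to the method gives these results with $\omega=\infty$ for every $\kappa$. In $\hat\alpha_t$, replace $\|\bar d\|^2$ by $\Theta=\max\{\|\bar d\|^2,\bar d^TH\bar d/\zeta\}$. Then $\|\bar d\|^2\le\Theta\le C\|\bar d\|^2$ and
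$$0\le\zeta\Theta-\bar d^TH\bar d\le|v^T(H-\zeta I)(2\bar d-v)|.$$
Hence (4.5) holds with $R=\zeta$, and the step map becomes the linear map $\zeta B_t^{-1}$. The step size then no longer responds to the Rayleigh quotient of $H_t$ at feasible points.

### 4.4 Lower bounds

Fix any $B\succ0$ with condition number exactly $\kappa$. In this subsection, constants depend only on $\kappa$.

The single constraint requires the last coordinate to vanish. We take $x_0=0$, $H_t=\operatorname{diag}(B,\|B\|)$, $L=1$ and $\Gamma=0$. The components depend only on the coordinates along two extreme eigenvectors of $B$; one coordinate suffices if $\kappa=1$. Then $c_t=0$ and $\bar y_t=0$ for all $t$, and in these coordinates the method is
$$x_{t+1}=x_t-\beta\Psi(\bar g_t),\qquad\Psi=\Psi_{\operatorname{diag}(1,\kappa)}.$$

A *test problem* has components $f_i(x)=f(x)+\frac\theta2x^TQ_ix$ with the following properties.

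- The $Q_i$ are symmetric, $\sum_iQ_i=0$, $\|Q_i\|\le1$, and $0\le\theta\le\frac12$.
- $\nabla f$ is $\frac12$-Lipschitz, $\|\nabla f\|\le1$, and $f(0)-\inf f\le2$.

Test problems satisfy our assumptions with common constants. With $\bar Q$ denoting the mini-batch average of the $Q_i$, we have
$$\bar g_t=\nabla f(x_t)+\theta\bar Qz_t,\qquad\|p_t\|=\|\nabla f(x_t)\|.$$

The first construction makes the bias act as a spring attached to the reference point.

**Lemma 4.9.** Let $\kappa>1$. There is $\rho_0>0$ such that, for $b\le\rho_0N$ and any $K$, some test problem satisfies $\mathbb E\|p_t\|^2\ge1/(CKb)$ for all $\beta\in(0,1]$, all $S$ and all $t<KS$.

*Proof.* Consider the six matrices
$$M_1=-I,\qquad M_2=\operatorname{diag}(1,0),\qquad M_3=\operatorname{diag}(0,1),$$
$$M_4=\nu\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad M_5=\nu\begin{pmatrix}0&-1\\-1&0\end{pmatrix},\qquad M_6=\nu\begin{pmatrix}1&1\\1&-1\end{pmatrix},$$
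which sum to zero. The first three contribute $\|z\|^2-z^T\Psi(z)=\|z-\Psi(z)\|^2$ to $\sum_jz^T\Psi(M_jz)$. This contribution is positive off the coordinate axes.

We have $\Psi(1,\pm1)=R\,(1,\pm1/\kappa)$ for some $R\in(1,\kappa)$. So the last three matrices contribute $\nu(R-1)>0$ at $z=(1,0)$ and $\nu(1-R/\kappa)>0$ at $z=(0,1)$. By compactness, there are $\nu\in(0,\frac12]$ and $\lambda\in(0,1]$ such that
$$\sum_{j=1}^6z^T\Psi(M_jz)\ge\lambda\|z\|^2\qquad\text{for all }z.$$

Let $\rho_0=\lambda/144$. Let the $Q_i$ contain $\lfloor\rho_0N/b\rfloor$ copies of each $M_j$, the others being zero. Put $\rho=(b/N)\lfloor\rho_0N/b\rfloor\in[\rho_0/2,\rho_0]$.

The number $X$ of nonzero matrices in a mini-batch satisfies $\mathbb E[X(X-1)]\le36\rho^2$. The quantities $z^T\Psi(\sum_jQ_{i_j}z)$ and $\sum_jz^T\Psi(Q_{i_j}z)$ agree if $X\le1$, and otherwise differ by at most $2X(X-1)\|z\|^2$. Consequently,
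$$\mathbb E[z^T\Psi(\bar Qz)]\ge\frac{\rho\lambda-72\rho^2}b\|z\|^2\ge\frac{\rho\lambda}{2b}\|z\|^2,\qquad\mathbb E\|\bar Qz\|^2\le\frac{6\rho}{b^2}\|z\|^2.\tag{4.9}$$

Take $\theta=\lambda/12$ and $f(x)=\sin(\delta x_{[1]})$, where $x_{[1]}$ is the first coordinate. Then $\|\nabla f\|\le\delta$. By (4.9) and Lemma 4.1(a),
$$\begin{aligned}\mathbb E_t\|x_{t+1}-x_{kS}\|^2&\le\Big(1-\frac{\beta\theta\rho\lambda}{2b}\Big)\|z_t\|^2+6\kappa\beta\delta\|z_t\|+\beta\delta^2\\&\le\Big(1-\frac{\beta\theta\rho\lambda}{4b}\Big)\|z_t\|^2+C\beta b\delta^2.\end{aligned}$$
Thus $\mathbb E\|x_{kS+s}-x_{kS}\|^2\le(C_1b\delta)^2$ for all $s\le S$, with some constant $C_1\ge1$. It follows that $\mathbb E\|x_t\|^2\le(C_1Kb\delta)^2$ for $t<KS$. With $\delta^2=1/(2C_1Kb)$,
$$\mathbb E\|p_t\|^2\ge\delta^2(1-\delta^2\mathbb E\|x_t\|^2)\ge\tfrac34\delta^2.\qquad∎$$

The construction for $\kappa>\kappa_*$ needs two preliminary lemmas. The first supplies a direction $h$ in which monotonicity fails, and a direction $\ell$ along which the iterates keep moving.

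**Lemma 4.10.** If $\kappa>\kappa_*$, there are unit vectors $h,w,\ell\in\mathbb R^2$ such that $h^T\Psi'(w)h<0$ and $\ell^T\Psi'(p)h>0$ for all $p\ne0$.

*Proof.* Let $B=\operatorname{diag}(1,\kappa)$. For $a>0$, put $h_a=(1,\kappa a)$ and $n_a=(-a,1)$. Let $u$ be a unit vector of slope $y\in\mathbb R\cup\{\infty\}$, and let $V=\Psi'(Bu)h_a$. By (4.1),
$$\begin{aligned}(1+y^2)^2\,h_a^TV&=(1+y^2)(1+\kappa y^2)(1+\kappa a^2)+2(\kappa-1)y(1+\kappa ay)(a-y),\\(1+y^2)^2\,n_a^TV&=-2(\kappa-1)y(a-y)^2.\end{aligned}\tag{4.10}$$

Consider the open set $\mathcal A=\{a>0:\min_uh_a^TV<0\}$. At $y=1$, the first expression equals $2[2\kappa^2a^2-(\kappa-1)^2a+2]$. Since $(\kappa-1)^2>4\kappa$, it is negative at
$$a=(\kappa-1)^2/(4\kappa^2)>1/\kappa_*>1/6.$$
As $a\to\infty$, $h_a^TV/a^2$ converges uniformly in $u$ to a limit that is at least $\kappa$. Hence $a_0=\sup\mathcal A$ lies in $(1/6,\infty)$, and $h_{a_0}^TV\ge0$ for all $u$.

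Let $a=a_0$. For $y\le0$, the inequality $x(1-x)\le\frac14$ with $x=\kappa a|y|$ bounds the first expression in (4.10) below by
$$1+5y^2-\tfrac12(1+6|y|)>0.$$
Also, $h_a^TV>0$ at $y=a$ and at $y=\infty$. Therefore $n_a^TV<0$ wherever $h_a^TV=0$.

By compactness, $\ell=h_{a_0}-\nu n_{a_0}$ satisfies $\min_u\ell^TV>0$ for some small $\nu>0$. This inequality persists for $a\in\mathcal A$ close to $a_0$. For such an $a$, take $h=h_a$ and $w=Bu$ with $h_a^TV<0$, and normalize the three vectors. ∎

**Lemma 4.11.** Let $(U_k,U_k^*)_{k\ge0}$ be i.i.d. pairs with $\mathbb EU_k\ge\gamma>0$, $|U_k|\le U_k^*$ and $\mathbb E(U_k^*)^2\le M$. There is $k_0\geq1$, depending only on $\gamma$ and $M$, such that with probability at least $\frac12$,
$$\sum_{j<k}U_j-U_k^*\ge\tfrac\gamma2(k-k_0)\qquad\text{for all }k\ge0.$$

*Proof.* Consider the event that $|\sum_{j<k}(U_j-\mathbb EU_j)|>\gamma(k+k_0)/4$ for some $k$, and the event that $U_k^*>\gamma(k+k_0)/4$ for some $k$. By the Hájek–Rényi inequality and by Markov's inequality, respectively, each has probability at most $16M\gamma^{-2}\sum_k(k+k_0)^{-2}$. Choose $k_0$ to make this at most $\frac14$. ∎

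**Lemma 4.12.** Let $\kappa>\kappa_*$. There is a constant $C_2$ such that, if $b\ge C_2$ and $T=\beta S\ge C_2\sqrt b$, then some test problem with convex $f$ has the following behavior. With probability at least $\frac12$, $f(x_t)\to+\infty$ and $\|p_t\|^2\ge1/(CT)$ for all $t$.

*Proof.* *Step 1: the mean step.* Take $h,w,\ell$ from Lemma 4.10, and let $w_\perp$ be a unit vector orthogonal to $w$. For $\nu\in(0,\frac14]$, let the $Q_i$ contain $\lfloor N/4\rfloor$ copies of each of the four matrices
$$\tfrac12\big[\pm ww^T\pm\nu(ww_\perp^T+w_\perp w^T)\big],$$
the others being zero. For $y\in\mathbb R^2$, put $\xi=\sqrt b\,\bar Qy$ and $\Phi(y)=\mathbb E\Psi(h+\xi)$. The law of $\xi$ is symmetric and $\Psi$ is odd, so
$$\Phi(y)=\tfrac12\mathbb E[\Psi(\xi+h)-\Psi(\xi-h)]=\tfrac12\mathbb E\int_{-1}^1\Psi'(\xi+ah)h\,da.$$
Thus $\|\Phi\|\le3\kappa$, and $\ell^T\Phi\ge\gamma_1$ for a constant $\gamma_1>0$.

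Write $h^T\Psi'(w)h=-3\gamma_2$. We claim that $\nu$ can be fixed so that
$$h^T\Phi(y)\le-\gamma_2\qquad\text{whenever }\|y\|\ge\nu^{-2}\text{ and }b\ge1/\nu.\tag{4.11}$$
By continuity, there is $\gamma_3>0$ such that $h^T\Psi'(\xi+ah)h\le-2\gamma_2$ for all $|a|\le1$, provided that
$$1+|w_\perp^T\xi|\le\gamma_3|w^T\xi|.\tag{4.12}$$
Let $\varsigma^2=(w^Ty)^2+\nu^2(w_\perp^Ty)^2$, so that $\nu\varsigma\ge1$. For a uniform index $i$, the variable $w^TQ_iy$ is centered, is bounded by $\varsigma$, and has variance at least $\varsigma^2/8$. The Berry–Esseen theorem gives
$$\mathbb P(|w^T\xi|\le\sqrt\nu\varsigma)\le C(\sqrt\nu+b^{-1/2})\le C\sqrt\nu.$$
Since $\mathbb E[1+|w_\perp^T\xi|]\le2\nu\varsigma$, Markov's inequality gives
$$\mathbb P(1+|w_\perp^T\xi|>\gamma_3\sqrt\nu\varsigma)\le2\sqrt\nu/\gamma_3.$$
So (4.12) fails with probability at most $C\sqrt\nu$, and (4.11) follows for small $\nu$.

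*Step 2: one outer iteration.* For now, let $f(x)=\delta h^Tx$. Let $\Lambda\ge2$ be a large constant, and set $\theta=\Lambda\sqrt b/T$. If $C_2$ is large, then $b\geq1/\nu$, $\theta\le\frac12$ and $S\ge\Lambda^4$. The scaled displacement $Y_s=(x_{kS+s}-x_{kS})/(\delta T)$ satisfies
$$Y_{s+1}=Y_s-S^{-1}\Psi(h+\sqrt b\,\bar Q\Lambda Y_s),\qquad Y_0=0.$$
These paths are i.i.d. over $k$ and do not depend on $\delta$.

Write $Y_s=-S^{-1}\sum_{j<s}\Phi(\Lambda Y_j)+M_s$, where $M_s$ is a martingale. By Step 1,
$$\gamma_1s/S-\|M_s\|\le\|Y_s\|\le3\kappa+\|M_s\|.$$
Hence
$$\mathbb E\|M_S\|^2\le\frac1{S^2}\sum_{s<S}(1+\Lambda^2\mathbb E\|Y_s\|^2)\le\frac{1+\Lambda^2(18\kappa^2+2\mathbb E\|M_S\|^2)}S.$$
This gives $\mathbb E\|M_S\|^2\le C/\Lambda^2$, with $C$ independent of $\Lambda$. Doob's inequality then gives $\mathbb E\max_{s\le S}\|Y_s\|^2\le C$.

For $s\ge S/\sqrt\Lambda$, we have $\|\Lambda Y_s\|\ge\gamma_1\sqrt\Lambda-\Lambda\|M_s\|$. For large $\Lambda$, it follows that $\mathbb P(\|\Lambda Y_s\|<\nu^{-2})\le C/\Lambda$. By (4.11), we can fix $\Lambda$ so that
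$$\mathbb E[h^TY_S]\ge\gamma_2-C/\sqrt\Lambda\ge\gamma_2/2.$$

*Step 3: the whole run.* Apply Lemma 4.11 with $U_k=h^TY_S$ and $U_k^*=\max_s\|Y_s\|$. Set $\delta^2=4/(\gamma_2k_0T)$, which is at most $\frac12$ if $C_2$ is large. With probability at least $\frac12$,
$$\delta h^Tx_{kS+s}\ge k/k_0-1\qquad\text{for all }k\text{ and }s.$$
Now replace the linear objective by
$$f(x)=\vartheta(\delta h^Tx),\qquad\vartheta(a)=\begin{cases}a&\text{if }a\ge-1,\\e^{a+1}-2&\text{if }a<-1.\end{cases}\tag{4.13}$$
This is a test problem with convex $f$. On the event above, its iterates are the same as before, so $\|p_t\|=\delta$ for all $t$ and $f(x_t)\to+\infty$. ∎

The two constructions give the main lower bound.

**Theorem 4.13.** Let $\kappa\ne\kappa_*$ and $\epsilon^2\le1/(3N)$. Suppose that $\beta\in(0,1]$, $S$ and $K$ ensure $\min_{t<KS}\mathbb E\|p_t\|^2\le\epsilon^2$ on every test problem. Then
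$$K(N+2bS)\ge\frac1C\Big(b+\frac N\omega\Big)\epsilon^{-2}.$$

*Proof.* Let $T=\beta S$. First take $Q_i=0$ and $f(x)=\sin(\delta x_{[1]})$, with $\delta^2=1/(2\max\{1,KT\})$. For $t<KS$ we have $\|x_t\|\le KT\delta$, and so $\|p_t\|^2\ge\frac34\delta^2$. Hence
$$KS\ge KT\ge3/(8\epsilon^2).\tag{4.14}$$
This gives the term $b$, and it settles the case $\kappa=1$.

If $\kappa>1$, the cost is also at least $N/(Cb\epsilon^2)$. This follows from Lemma 4.9 when $b\le\rho_0N$, and from (4.14) otherwise. It settles the case $\kappa<\kappa_*$, and also the case $\kappa>\kappa_*$ with $b<C_2$.

Finally, let $\kappa>\kappa_*$ and $b\ge C_2$. If $T<C_2\sqrt b$, then (4.14) gives $KN\ge N/(C\sqrt b\,\epsilon^2)$. Otherwise, Lemma 4.12 forces $S\ge T\ge1/(C\epsilon^2)\ge N/C$. If $b\le\rho_0N$, Lemma 4.9 gives $Kb\ge1/(C\epsilon^2)$, so $KbS\ge N/(C\epsilon^2)$. If $b>\rho_0N$, the same bound follows from (4.14). ∎

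Corollary 4.7 and Theorem 4.13 answer the question of Section 1. For $\kappa\ne\kappa_*$, the cost $\mathcal O(N^{2/3}\epsilon^{-2})$ is attainable exactly when $b=\mathcal O(N^{2/3})$ and $\omega=\Omega(N^{1/3})$.

### 4.5 Stochastic gradients without variance reduction

The same regimes govern the step size rule when it is used with ordinary mini-batch gradients.

**Theorem 4.14.** Replace (2.1) by $\bar g_t=\frac1b\sum_j\nabla f_{i_j}(x_t)$, and suppose that $\|\nabla f_i-\nabla f\|\le r$ for all $i$.

(a) For $\beta\le\mu_0$ and any number $K$ of iterations,
$$\frac1K\sum_{t<K}\mathbb E\big[\|p_t\|^2+\|c_t\|_1\big]\le C\Big(\frac1{\beta K}+\frac{\beta r^2}b+\frac{r^2}{\omega^2}\Big).$$

(b) Fix $B$ with condition number $\kappa\notin\{1,\kappa_*\}$, and let $C\le b\le N/C$. There is a problem with $r=1$ and $B_t=B$ on which $\mathbb E\|p_t\|^2\ge1/(C\omega^2)$ for all $t$ and all $\beta\in(0,1]$.

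*Proof.* For (a), repeat the derivation of (4.8) with $\beta Kr^2$ in place of $D$.

For (b), use the setting of Section 4.4 with $f_i(x)=f(x)-x^TQ_ih$, and begin with $f(x)=\delta h^Tx$.

- If $\kappa<\kappa_*$, take the $Q_i$ of Lemma 4.9, any unit vector $h$, and $\delta=\rho\lambda/(8\kappa b)$.
- If $\kappa>\kappa_*$, take the $Q_i$ and $h$ of Lemma 4.12, and $\delta=\nu^2/\sqrt b$.

The variables $U_t=-h^T\Psi(\delta h-\bar Qh)/\delta$ are i.i.d., with $\mathbb EU_t\ge1/C$ and $\mathbb EU_t^2\le C$. In the first case this follows from (4.9) and Lemma 4.1(a). In the second it follows from (4.11) and $\mathbb E\|\bar Qh\|^2\le1/b$.

By Lemma 4.11 with $U_t^*=|U_t|$, with probability at least $\frac12$ we have, for all $t$,
$$\delta h^Tx_t=\beta\delta^2\sum_{j<t}U_j\ge-C\delta^2\ge-1,$$
provided that $b$ is large. Replacing $f$ by (4.13) gives $\mathbb E\|p_t\|^2\ge\delta^2/2$. ∎

When $\kappa=1$, part (a) with $b=1$ and $\beta=\mu_0/\sqrt K$ gives $\mathcal O(\epsilon^{-4})$ complexity. In this case, and with bounded noise, the step size projection, the conditioning and the logarithmic factors in [6] are all unnecessary.

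## 5 Final Remarks

We have shown that the adaptive step size of SVR-SQP keeps the $\mathcal O(N^{2/3}\epsilon^{-2})$ complexity with batches of order $1$, $N^{1/3}$ or $N^{2/3}$, according to the conditioning of the reduced Hessian approximation, and that smaller batches do not suffice. With a bounded batch size and any fixed reduced matrix other than a multiple of the identity, the worst-case cost has the same order as that of deterministic SQP.

The results have four limitations.

- At the single value $\kappa=\kappa_*$, our lower bound $b+N/b$ and upper bound $b+N/\sqrt b$ do not match.
- The constants deteriorate as $\kappa$ approaches a boundary between regimes.
- The components in Lemmas 4.9 and 4.12 have unbounded gradients, and the objective in Lemma 4.12 is bounded only from below. Our assumptions permit this, but the stronger ones in [4] do not.
- The upper bounds need a small $\beta$, so they do not cover the choice $\beta=1$ used in the experiments of [4].
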